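# Replacing speed limits by routing in emission-minimising traffic assignment: crossroads versus T-junctions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Traffic assignment; Emissions; Non-monotonic cost functions; Speed limits; Grid networks

## Abstract

Vehicle emissions per kilometre are lowest at a moderate speed. In Traffic Assignment (TA), this speed can be obtained by imposing a speed limit, or by concentrating enough traffic on a road to slow it down. Minimising emissions by routing alone is NP-hard, and the optimum with speed limits provides a lower bound. In this paper, we ask when routing comes close to this bound. For networks of identical two-way roads, we show that the answer depends on the junctions. Consider an $n\times n$ grid with total demand $D$ and mean trip length $\ell$, measure flow in units of the emission-minimising flow, and let $Q=D\ell^2/n^2$. If the demand fits on shortest paths with arc flows at most a fixed $\theta<1/2$, routing attains the bound up to a relative error $O(Q^{-1/2})$, however the trips are arranged. This order is best possible. Under congestion, the error is $O(Q^{-1/3})$, provided the speed-limited optimum has bounded arc flows and total arc emissions are convex in the congested range. For networks of T-junctions, we prove a lower bound in terms of forced crossings. It yields demands whose relative error tends to zero on the grid, but stays bounded away from zero once every second north–south road is removed.

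## 1. Introduction

Average-speed emission models are u-shaped, so a vehicle on an empty road often travels faster than is best for emissions. The resulting arc cost functions in the static TA model first decrease and then increase with flow. A speed limit at the emission-minimising speed removes the decreasing part (Raith et al., 2016; Patil, 2016), but such a limit may be too low to enforce.

Tidswell et al. (2021) therefore study the system-optimal emissions problem without speed limits, denoted by SO-E. They prove that it is NP-hard and compare heuristic solutions with the optimum of the speed-limited problem, denoted by SOEM-L. In their test networks, the best solutions found exceed this bound by 5–16% for CO and by 40–77% for NO$_x$. They also observe that users in these solutions join each other's routes in order to slow down. In effect, congestion is used as a speed limit.

We investigate how good a substitute it can be. In a large network with many parallel streets, one might hope to fill some streets to exactly the emission-minimising flow and leave the others empty. The difficulty is that users have different destinations. They must change between streams of traffic without detours, and without leaving streets partly filled or overfilled.

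We consider networks of identical two-way roads, with any number of origin–destination (OD) pairs. With $D$, $\ell$ and $Q$ as in the abstract, we obtain the following results.

- On the $n\times n$ grid, suppose the demand can be routed on shortest paths with arc flows at most a fixed $\theta<1/2$. Then the optimal values of SO-E and SOEM-L differ by $O(n\sqrt D)$, which is a relative gap of $O(Q^{-1/2})$ (Theorem 1). Both orders are attained (Proposition 2).
- If the grid is congested, the relative gap is $O(Q^{-1/3})$ (Theorem 3). This requires a mild convexity property, and the constant depends on the largest arc flow in the SOEM-L solution.
- If every junction has at most three arms, streams that head in a common general direction and are forced to cross incur a gap proportional to the product of their demands, less $O(D)$ (Theorem 4). In a brick-wall network, the relative gap can therefore stay bounded away from zero as $Q\to\infty$ (Corollary 5).

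The upper bounds are constructive. To the best of our knowledge, they are the first guarantees under which SO-E approaches the speed-limit bound for arbitrarily arranged trips.

Section 2 sets up the model and reviews related work. Sections 3 and 4 treat grids with light traffic and with congestion, respectively. T-junctions are the subject of Section 5, and Section 6 concludes.

## 2. The traffic assignment problem with emission costs

A network is a directed graph $\mathcal G=(\mathcal V,\mathcal A)$ with OD pairs $(s_i,t_i,d_i)$, where $s_i\ne t_i$ and $d_i>0$. A *feasible flow* distributes each demand $d_i$ over simple $s_i$–$t_i$ paths, and $f_a$ denotes the resulting flow on arc $a$. A *walk flow* is defined in the same way but may use walks that repeat nodes. The *volume* $\|f\|=\sum_a f_a$ is the total distance driven. We write
$$D=\sum_i d_i,\qquad \ell=\frac1D\sum_i d_i\operatorname{dist}(s_i,t_i).$$

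Throughout, every road consists of two opposite arcs of unit length. All arcs have the same speed function and the same emissions function,
$$v(x)=\frac{v_0}{1+\alpha(x/k_0)^\beta},\qquad e(v)=\mathfrak a/v+\mathfrak b+\mathfrak c\,v+\mathfrak d\,v^2, \tag{1}$$
with $\alpha,k_0,\mathfrak a,\mathfrak d>0$ and $\beta>1$. These are the functions used by Tidswell et al. (2021), following Bureau of Public Roads (1964) and Song et al. (2013). We assume that $e$ is positive and that its minimiser $v^*$ is below the free-flow speed $v_0$.

We choose the unit of flow such that $v(1)=v^*$. The arc cost $c(x)=e(v(x))$ is then continuously differentiable, strictly decreasing on $[0,1]$ and strictly increasing on $[1,\infty)$. Moreover, $c(x)/x\to\infty$ as $x\to\infty$. We write $c^*=c(1)$.

### 2.1. The speed-limit gap

The total emissions on an arc, without and with the speed limit $v^*$, are
$$F(x)=x\,c(x),\qquad \bar F(x)=x\,c(\max\{x,1\}).$$
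SO-E minimises $C(f)=\sum_aF(f_a)$ over all feasible flows, and SOEM-L minimises $\bar C(f)=\sum_a\bar F(f_a)$. We denote the optimal values by $Z$ and $\bar Z$, and call
$$\Gamma=Z-\bar Z\ge0$$
the *speed-limit gap*. Note that $\bar Z\ge c^*D\ell$.

We say that the demand is *$\theta$-light* if some feasible flow uses only shortest paths and has all arc flows at most $\theta$. For $\theta\le1$, such a flow is optimal for SOEM-L and $\bar Z=c^*D\ell$. In this case, every walk flow $f$ satisfies
$$C(f)-\bar Z=c^*X(f)+\sum_aH(f_a), \tag{2}$$
where $X(f)=\|f\|-D\ell$ is the total detour and $H(x)=x(c(x)-c^*)$. The function $H$ is non-negative and vanishes exactly at $0$ and $1$. For some $\kappa>0$,
$$H(x)\ge\kappa x\quad(0\le x\le 3/4),\qquad H(x)\ge\kappa x^2\quad(x\ge5/4). \tag{3}$$

Constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $c$ and on the bound ($\theta$ or $\Lambda$) assumed for the arc flows.

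The $n\times n$ *grid* has nodes $\{0,\dots,n-1\}^2$, with a road between any two nodes at distance one. For this network, we define
$$Q=D\ell^2/n^2.$$
This is the average demand that originates in a square whose side is one mean trip length.

**Example 2.1.** Let $\alpha=0.15$, $\beta=4$ and $v_0=60$ km/h, and let $v^*=32.3$ km/h, the value reported for NO$_x$ by Tidswell et al. (2021). One unit of flow is then about 1.55 times the practical capacity $k_0$. The condition $\theta<1/2$ allows arc flows up to about 77% of capacity.

Since $F$ may decrease, removing a cycle from a walk can increase emissions. The second part of the following lemma shows that we may nevertheless work with walks.

**Lemma 1.** (a) *If $g$ is optimal for SOEM-L, then $\Gamma=O(\min\{\|g\|,|\mathcal A|\})$.*

(b) *For every walk flow $\varphi$, we have $\Gamma=O(C(\varphi)-\bar Z)$.*

**Proof.** The function $u=F-\bar F$ is non-negative and vanishes at $0$ and on $[1,\infty)$. It is therefore bounded and Lipschitz continuous, say with constant $L$. Part (a) follows from $\Gamma\le\sum_a u(g_a)$.

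For (b), decompose the flow of each OD pair into simple paths and cycles, and discard the cycles. This gives a feasible flow $f\le\varphi$. Let $\Delta=\|\varphi\|-\|f\|$. As $\bar F(x)-c^*x$ is non-decreasing,
$$\bar Z\le\bar C(f)\le\bar C(\varphi)-c^*\Delta,$$
so $\Delta\le(C(\varphi)-\bar Z)/c^*$. Hence
$$C(f)\le\bar C(\varphi)+\sum_a u(\varphi_a)+L\Delta\le\bar Z+(1+L/c^*)\,(C(\varphi)-\bar Z).\qquad\square$$

### 2.2. Literature overview

Bach et al. (2026) compare routing with speed limits numerically in a dynamic traffic model, and find that speed limits have the larger effect on emissions in their test case. The closest analytical study that we know of is by Newell (1996). He considers non-convex assignment on an infinite grid with translation-invariant demand and quadratic junction costs, and shows that economies of scale lead to a hierarchy of roads. We need no symmetry of the demand, and we bound the distance to the convexified problem.

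Baillon and Carlier (2012) derive the continuum limit of Wardrop equilibria on fine grids, where the underlying optimisation problem is convex. Gladbach et al. (2024) prove that non-convex flow problems have a continuum limit on very general graphs. They assume Lipschitz costs of linear growth and a fixed number of flow species, and define the limiting cost through a sequence of cell problems. Our results are explicit error bounds for finite networks, and they do not depend on the number of OD pairs.

Several ingredients of our proofs are familiar from other settings. Gathering flow into full bundles is standard in buy-at-bulk network design (Salman et al., 2001), although bundles there may share an arc without congestion. A line-haul term plus a square-root term is typical of vehicle routing (Haimovich and Rinnooy Kan, 1985). Moving paths onto a randomly shifted coarse grid goes back to the deformation theorem of Federer and Fleming (1960). Finally, Garg et al. (1997) use the fact that crossing paths in a wall must share an edge to obtain an integrality gap for edge-disjoint paths. Section 5 gives a counterpart of this obstruction for divisible flows.

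## 3. Grid networks with light traffic

In this section, the demand on the $n\times n$ grid is $\theta$-light for some $\theta<1/2$, and $g$ is a path flow that witnesses this. In view of (2), we seek a flow with few detours in which nearly all arc flows are $0$ or $1$.

Fix an integer $w$ with $6/(1-2\theta)\le w\le n$. Partition $\{0,\dots,n-1\}$ into intervals with at least $w$ and fewer than $2w$ elements. The products of these intervals are at most $(n/w)^2$ rectangular *zones*. Every user will visit the same zones as under $g$, in the same order. A user is a *through user* in each of these zones except the first and the last.

Assign each OD pair to one of the classes north-east, north-west, south-east and south-west, such that its shortest paths use only those two directions. We describe the construction for the north-east class. The other three classes are treated by reflection.

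### 3.1. Routing through a zone

Number the rows of a zone from the top and its columns from the right, starting at $1$. Let $T_W$ and $T_S$ be the amounts of through flow of the class that enter from the west and the south. Let $T_E$ and $T_N$ be the amounts that leave to the east and the north. Then $T_W+T_S=T_E+T_N$, and each of the four amounts is at most $\theta$ times the number of nodes on the corresponding side.

The next lemma shows that crossroads can sort users by direction while all streets in use remain full.

**Lemma 2.** *Suppose that the through flow enters in rows $1,\dots,\lceil T_W\rceil$ and columns $1,\dots,\lceil T_S\rceil$, with at most one unit in each. Users bound for the east and the north may be mixed arbitrarily. Then all of them can be routed to the required side of the zone such that:*

(a) *they leave in rows numbered at most $T_E+3$ and columns numbered at most $T_N+3$, with at most one unit in each;*

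(b) *they use only eastbound arcs in the upper half of the rows and northbound arcs in the right half of the columns;*

(c) *after adding a fictitious flow of volume $O(w)$ on the arcs in* (b)*, every arc flow is $0$ or $1$.*

**Proof.** Let
$$\rho=\lceil T_W\rceil+1,\qquad \sigma=\lceil T_S\rceil,\qquad \rho'=\lceil T_E\rceil,\qquad \sigma'=\rho+\sigma-\rho'.$$
Add fictitious users until exactly one unit enters in each of the first $\rho$ rows and $\sigma$ columns. Their total amount lies in $[1,3)$. Declare an amount $\rho'-T_E<1$ of them to be bound for the east and the rest to be bound for the north. In total, $\rho'$ units are now bound for the east and $\sigma'<T_N+3$ units for the north.

We lay out paths, called *lanes*, one from each of the $\rho+\sigma$ entry points. Rows $1,\dots,\min\{\rho,\rho'\}$ and columns $1,\dots,\min\{\sigma,\sigma'\}$ are straight lanes. The remaining lanes bend once.

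- If $\rho>\rho'$, the lane entering in row $\rho'+i$ runs east to column $\sigma+i$ and then north, for $i=1,\dots,\rho-\rho'$.
- If $\rho<\rho'$, the lane entering in column $\sigma'+i$ runs north to row $\rho+i$ and then east, for $i=1,\dots,\rho'-\rho$.

The lanes are arc-disjoint. Exactly $\rho'$ of them end on the east side and $\sigma'$ on the north side. By the way rows and columns are numbered, every lane of the first kind shares exactly one node with every lane of the second kind.

Let $N_i$ be the amount that enters on the $i$th lane of the first kind but is bound for the north. Let $E_j$ be the amount that enters on the $j$th lane of the second kind but is bound for the east. Since the total bound for the east equals the number of lanes of the first kind,
$$\sum_iN_i=\sum_jE_j=:M.$$
If $M>0$, exchange an amount $N_iE_j/M$ of these two groups of users at the common node of lanes $i$ and $j$. Each user on a wrong lane then switches exactly once, and every lane carries one unit along its whole length.

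This proves (a). It also proves (c), since fewer than three fictitious units each travel at most $4w$ arcs. For (b), a side with $s\ge w$ nodes needs at most $\theta s+3\le s/2$ lanes. $\square$

By (b), the lanes of different classes are arc-disjoint. For example, the north-east and south-east classes use the eastbound arcs in the upper and the lower half of the rows, respectively.

### 3.2. Joining the zones

**Lemma 3.** *There are a walk flow $\varphi$ with arc flows $O(1)$ and a vector $\iota\in\{0,1\}^{\mathcal A}$ such that*
$$X(\varphi)+\sum_a|\varphi_a-\iota_a|=O(Dw+n^2/w).$$

**Proof.** Users follow their original paths in their first and last zones. In all other zones they are routed by Lemma 2, where we process the zones from the south-west to the north-east. We must arrange that users enter each zone in the right place.

Consider the users of the class who pass from a zone $z$ to its eastern neighbour $z'$. Northern neighbours are treated in the same way. Those for whom $z$ is the first zone and $z'$ the last stay on their paths. The others are of three types:

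- *starting* users, for whom $z$ is the first zone;
- *ending* users, for whom $z'$ is the last zone;
- *continuing* users, who are through users in both zones.

An ending user changes to the row in which its original path enters $z'$. A continuing user keeps its row if the row number is at most $\lceil T_W(z')\rceil$. The other continuing users and the starting users change to the free space in rows $1,\dots,\lceil T_W(z')\rceil$. There is enough space, because $T_W(z')$ is the total amount of starting and continuing users.

By Lemma 2(a), the amount of continuing users who change rows is at most
$$\max\{0,\,T_E(z)+3-T_W(z')\}.$$
This exceeds the amount of ending users by at most $3$. Summing over all zone boundaries and classes, the total amount of row and column changes is $O(D+n^2/w^2)$.

A row change takes place inside $z$. The user drives west to some column, along this column to the new row, and back east. We spread these users evenly over all columns of $z$. A change uses at most $6w$ arcs. Each row is the old row of at most two units and the new row of at most two units. At most $2\theta w<w$ units are spread over at least $w$ columns. Thus the changes add $O(1)$ flow to each arc and have total volume $O(Dw+n^2/w)$.

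Users move against the two directions of their class only during these changes, which gives the bound on $X(\varphi)$. Let $\iota$ be the indicator vector of all lanes. Then $\varphi-\iota$ is made up of the changes and three further parts:

- the fictitious flow, with a negative sign and volume $O(n^2/w)$;
- the flow on arcs between zones, with volume $O(n^2/w)$;
- the flow in first and last zones, with volume $O(Dw)$.

Each of these contributes $O(1)$ to any single arc. $\square$

**Theorem 1.** *If the demand on the $n\times n$ grid is $\theta$-light for some $\theta<1/2$, then*
$$\Gamma=O(n\sqrt D)\qquad\text{and}\qquad Z/\bar Z=1+O(Q^{-1/2}).$$

**Proof.** Let $w=\lceil n/\sqrt D\,\rceil$. If $w<6/(1-2\theta)$, then $|\mathcal A|=O(n\sqrt D)$. If $w>n$, then $D<1$ and $\|g\|\le2nD\le2n\sqrt D$. In both cases, Lemma 1(a) gives the first bound.

Otherwise, take $\varphi$ and $\iota$ from Lemma 3. The function $H$ is Lipschitz continuous on bounded intervals and $H(\iota_a)=0$. Hence (2) gives
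$$C(\varphi)-\bar Z=O(Dw+n^2/w)=O(n\sqrt D),$$
and Lemma 1(b) applies. The second bound follows on dividing by $\bar Z=c^*D\ell$. $\square$

### 3.3. Tightness of the bound

**Proposition 2.** *Let $0<\theta<1/2$. For all integers $k\ge1$ and $n\ge9k^2$, there is a $\theta$-light demand on the $n\times n$ grid with $Q=\Theta(k^2)$ such that*
$$\Gamma=\Omega(n\sqrt D)\qquad\text{and}\qquad Z/\bar Z=1+\Omega(Q^{-1/2}).$$

**Proof.** Let $r$ be the largest integer with $(2r+1)k\le n/3$. Then $r\ge1$ and $r>n/(15k)$. Place a $k\times k$ array of disjoint squares, each with $2r+1$ nodes per side, in the south-west corner of the grid.

Each square has a *short* OD pair from its centre to the middle of its east side. Each of the top $k^2$ rows of the grid has a *long* OD pair from its western to its eastern end. All demands equal $\theta$. The demand is $\theta$-light, with $D=2\theta k^2$ and $\ell=\Theta(n)$.

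Let $f$ be a feasible flow. For an arc $a$ within a square, write $f_a=x_a+y_a$, where $x_a\le\theta$ is the flow of the square's own OD pair. The first $r$ arcs of every path of a short pair lie in its own square. Thus $\sum x_a\ge\theta k^2r$, and such a path has no more arcs outside its own square than the length of its detour. A path of a long pair that enters a square has a detour of at least $n$, so its length is at most twice its detour. It follows that $\sum y_a\le2X(f)$, and (2) gives
$$C(f)-\bar Z\ge\sum_a\bigl(H(x_a+y_a)+c^*y_a/2\bigr).$$
All these sums run over the arcs within squares.

Each term is $\Omega(x_a)$. This follows from (3) if $x_a+y_a\le3/4$, and from $y_a\ge1/4\ge x_a/2$ otherwise. Hence $\Gamma=\Omega(k^2r)=\Omega(kn)$, while $\bar Z=\Theta(k^2n)$. $\square$

In summary, the worst-case gap in light traffic has order $n\sqrt D$. It does not grow with the length of the trips.

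## 4. Grid networks with congestion

Under congestion, the SOEM-L solution may contain detours and there may be no spare streets. We use a different construction, which needs the following property.

**Property 1.** *The function $F$ is convex on $[1,\infty)$.*

Property 1 holds if $\mathfrak c\ge0$ or $2|\mathfrak c|^3\le9\mathfrak a\mathfrak d^2$. To see this, let $\tau=1/v(x)$, $\tau_0=1/v_0$ and $\psi(\tau)=e(1/\tau)$. Then $F'=\psi+\beta(\tau-\tau_0)\psi'$, whose derivative with respect to $\tau$ is
$$(1+\beta)\psi'+\beta(\tau-\tau_0)\psi''.$$
For $x\ge1$ we have $\psi'\ge0$, so only the case $\psi''<0$ needs attention. In that case $\mathfrak c<0$ and $\tau>3\mathfrak d/|\mathfrak c|$. This implies $\psi'\ge\mathfrak a$ and $\tau|\psi''|\le2|\mathfrak c|/\tau^2\le\mathfrak a$, so the derivative is positive.

Under Property 1, the function $\bar F$ is convex and continuously differentiable. Let $g$ be an optimal path flow for SOEM-L with all arc flows at most $\Lambda$, where $\Lambda\ge1$, and write $Y=\|g\|$. By optimality, every used path is a shortest path for the arc prices $\bar F'(g_a)\in[c^*,\bar F'(\Lambda)]$. Consequently:

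$(*)$ The length of any subpath of a used path is at most a constant times the distance between its ends. In particular, $Y=O(Dn)$.

### 4.1. Averaging over zones

Fix positive integers $r$ and $w$ such that $r$ divides $w$ and $w\le n/4$. Let $m=\lfloor n/w\rfloor$ and $\gamma=(m-1)/n$, so that
$$\frac1{2w}\le\frac1w-\frac2n\le\gamma\le\frac1w. \tag{4}$$
Choose $U$ uniformly at random from $[0,1)$ and put $\chi(x)=\lfloor\gamma x+U\rfloor\in\{0,\dots,m-1\}$. In this section, the node $(x,y)$ belongs to the *zone* $(\chi(x),\chi(y))$. Each zone has at most $\tilde w=\lceil1/\gamma\rceil$ nodes per side, where $w\le\tilde w\le2w$.

An arc between different zones is a *crossing arc*. Every arc is a crossing arc with probability $\gamma$. For an ordered pair $b$ of adjacent zones, let $G_b\le2\Lambda w$ be the total flow of $g$ from the first zone to the second.

**Lemma 4.** *We have $\mathbb E\sum_bG_b\le Y/w$ and*
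$$\mathbb E\sum_bw^2\bar F(G_b/w)\le\bar Z+O(Dw+Y/w).$$

**Proof.** The first expectation equals $\gamma Y$. For the second, $G_b$ is the sum of the flows on at most $\tilde w$ arcs, which we denote by $a\in b$. Jensen's inequality and $\bar F(0)=0$ give $\tilde w\bar F(G_b/\tilde w)\le\sum_{a\in b}\bar F(g_a)$. As $\bar F$ is Lipschitz continuous on $[0,2\Lambda]$,
$$w\bar F(G_b/w)\le\sum_{a\in b}\bar F(g_a)+O\bigl(G_b(1-w/\tilde w)\bigr).$$
By (4), $w/\tilde w\ge w\gamma/(1+\gamma)\ge1-2w/n-1/w$. We multiply the displayed inequality by $w$, sum over $b$ and take expectations. Since $w\gamma\le1$, the result is at most $\bar Z+O(Yw/n+Y/w)$. Finally, $Yw/n=O(Dw)$ by $(*)$. $\square$

### 4.2. Realising the averaged flow

We associate with the zone $z=(I,J)$ the $w$ *hubs*
$$\nu(z,j)=(Iw+j,\;Jw+j),\qquad j=0,\dots,w-1.$$
They need not lie in $z$. By (4), however, each of their coordinates is within $3w$ of the corresponding coordinate of every node of $z$.

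For $b=(z,z')$, the *lane* $(b,j)$ is the straight path of $w$ arcs from $\nu(z,j)$ to $\nu(z',j)$. All lanes are arc-disjoint. We divide the indices $j$ into $w/r$ *groups* of $r$ consecutive values.

For each $b$, every group is to carry $\Phi_b=G_br/w$, divided into lane flows $\lambda_{b,j}$ as follows. If $\Phi_b\ge r$, all lanes of the group carry $\Phi_b/r$. Otherwise, $\lfloor\Phi_b\rfloor$ lanes carry one unit, one lane carries the remainder, and the others are empty.

All lane flows are at most $2\Lambda$, and at most one per group lies strictly between $0$ and $1$. The sum of $F(\lambda_{b,j})$ over a group is therefore $r\bar F(G_b/w)+O(1)$. Each lane has length $w$ and there are at most $4m^2$ pairs $b$. The lane flows alone thus cost at most
$$\sum_bw^2\bar F(G_b/w)+O(n^2/r). \tag{5}$$

**Lemma 5.** *We have $\Gamma=O(Dw+Yr/w+n^2/r)$.*

**Proof.** We construct a walk flow $\varphi$, describing the splitting of flow in terms of random choices by the users. A user whose path has no crossing arc keeps that path.

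Consider a user whose path has the crossing arcs $a_1,\dots,a_k$, belonging to the zone pairs $b_1,\dots,b_k$. The user picks one group uniformly at random. For each $i$, it then picks an index $j_i$ in this group with probability $\lambda_{b_i,j_i}/\Phi_{b_i}$. It follows its path to the tail of $a_1$, traverses the lanes $(b_1,j_1),\dots,(b_k,j_k)$, and follows its path again from the head of $a_k$. Lane $(b,j)$ receives the flow $G_b\cdot(r/w)\cdot\lambda_{b,j}/\Phi_b=\lambda_{b,j}$, as intended.

These pieces are joined by *transfers*, each consisting of at most two straight legs.

- Between consecutive lanes, the user drives along the row of the first hub and then along the column of the second. Both hubs belong to the same zone and the same group, so the length is at most $2r$.
- From the tail of $a_1$, the user drives along the row or column containing $a_1$, and then along the perpendicular line through the first hub. Each leg has length at most $3w$.
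- The transfer from the last hub to the head of $a_k$ has the same form in reverse.

Each leg starts or ends at a hub, or at a crossing arc lying in the same line as the leg. We call this hub or arc the *anchor* of the leg. Every anchor serves $O(\Lambda)$ units of flow. Hubs on a common line are $w$ apart, and so are, at least, the crossing arcs of one direction within a line. Since legs have length at most $3w$, transfers add $O(\Lambda)$ flow to each arc.

The retained parts of the original paths add at most $\Lambda$ to each arc. Each part lies within one zone and so has length $O(w)$ by $(*)$.

All arc flows of $\varphi$ are thus $O(\Lambda)$, and the flow other than the lane flows has volume $O(Dw+r\sum_bG_b)$. As $F$ is Lipschitz continuous on bounded intervals, $C(\varphi)$ exceeds (5) by at most a constant times this volume. By Lemma 4, some value of $U$ gives
$$C(\varphi)\le\bar Z+O(Dw+Yr/w+n^2/r),$$
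and Lemma 1(b) completes the proof. $\square$

**Theorem 3.** *Suppose that Property 1 holds and that SOEM-L on the $n\times n$ grid has an optimal solution with all arc flows at most $\Lambda$. Then*
$$\Gamma=O\bigl((n^2D\bar Z)^{1/3}\bigr)\qquad\text{and}\qquad Z/\bar Z=1+O(Q^{-1/3}),$$
*where the constants depend only on $c$ and $\Lambda$.*

**Proof.** Let $T=(n^2DY)^{1/3}$. Since $Y\le\bar Z/c^*$ and $\bar Z\ge c^*D\ell$, both claims follow from $\Gamma=O(T)$. If $T\ge\min\{Y,n^2\}$, this holds by Lemma 1(a).

Otherwise, let $r=\lceil n^2/T\rceil\le2n^2/T$, and let $w$ be the least multiple of $r$ with $w\ge T/D$. From $T<Y$ we obtain $n^2/T<T/D$, so $w\le3T/D$. If $w>n/4$, then $Y=O(Dw)=O(T)$ by $(*)$, and Lemma 1(a) applies again. If $w\le n/4$, each of the three terms in Lemma 5 is at most $3T$. $\square$

Both grid constructions take polynomially many arithmetic operations once the path flow $g$ is given. It suffices to store one arc flow vector for each path of $g$, and $U$ produces at most $n+1$ different partitions. Thus, under the assumptions of Theorem 1 or Theorem 3, a linear or convex programme followed by rerouting solves SO-E to within a factor that tends to $1$ as $Q\to\infty$.

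## 5. Networks of T-junctions

The constructions above rely on two full streams being able to pass through one node. We now consider networks in which every node has at most three neighbours. Here, two streams that meet must share a road. If they use it in the same direction, either that road is overfilled or one of the streams is underfilled.

Let $\pi:\mathcal V\to\mathbb Z$ satisfy $|\pi(v)-\pi(v')|\le1$ for every arc $(v,v')$. We call an arc *forward* if $\pi$ increases along it. Suppose that some feasible flow uses only forward arcs and has all arc flows at most $1$. Forward paths are shortest paths, so the demand is $1$-light and (2) applies. Moreover, for any feasible flow $f$, the total flow on arcs that are not forward is at most $X(f)$.

Fix a feasible flow $f$. A user at a node $v$ has up to four *options*: one of the outgoing arcs, or ending the trip. Let $z_1,\dots,z_4$ be the amounts of flow that take these options, and define
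$$S_v=\sum_{i<j}z_iz_j.$$
Let $\eta_v$ be the sum of $H(f_a)$ over the arcs incident to $v$. Let $\mu_v$ be the demand that starts or ends at $v$, plus the flow on those incident arcs that are not forward.

**Lemma 6.** *For every node $v$, we have $S_v=O(\eta_v+\mu_v)$.*

**Proof.** As the demand is $1$-light, at most three units end at $v$. Let $M$ be the largest flow on an arc incident to $v$. If $M\ge5/4$, then $S_v\le(3M+3)^2=O(\eta_v)$ by (3).

Now let $M<5/4$. Every product in $S_v$ that involves ending the trip, or an arc that is not forward, is $O(\mu_v)$. Any other product has the form $yz$, where $y\le z$ are the flows on two outgoing forward arcs. If $y\le3/4$, then $yz=O(H(y))$ by (3).

If $y>3/4$, more than $3/2$ units leave $v$. Since $v$ has at most three neighbours, it has at most one incoming forward arc, and this arc carries less than $5/4$. Flow conservation gives $\mu_v\ge1/4$, so $yz=O(\mu_v)$. $\square$

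We say that two OD pairs *cross* if their destinations differ and every path of the one shares a node with every path of the other.

**Theorem 4.** *Suppose that every node has at most three neighbours and that, for some $\pi$ as above, the demand can be routed on forward arcs with arc flows at most $1$. Then*
$$\sum_{\{i,j\}\text{ crossing}}d_id_j=O(\Gamma+D).$$

**Proof.** Let $f$ be optimal for SO-E, and consider paths $p$ and $p'$ of two crossing OD pairs. At the last node of $p$ that lies on $p'$, the two paths take different options. Indeed, if $p$ continues, its next node is not on $p'$, and if $p$ ends there, $p'$ does not. The product of the two path flows is therefore counted in some $S_v$.

Summing over all such pairs of paths and applying Lemma 6 gives
$$\sum_{\{i,j\}\text{ crossing}}d_id_j\le\sum_vS_v=O\Bigl(\sum_aH(f_a)+X(f)+D\Bigr).$$
By (2), the right-hand side is $O(\Gamma+D)$. $\square$

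The $n\times n$ *wall* is obtained from the grid by deleting the road between $(x,y)$ and $(x,y+1)$ whenever $x+y$ is odd. Each of its nodes has at most three neighbours.

**Corollary 5.** *There is a constant $\kappa'>0$, depending only on $c$, with the following property. For every fixed $d\in(0,1/4)$ and all sufficiently large $n$, there is a demand that is $2d$-light on both the $n\times n$ grid and the $n\times n$ wall, has the same value $\bar Z$ on both, and satisfies*
$$Z/\bar Z=1+O(n^{-1/2})\ \text{ on the grid},\qquad Z/\bar Z\ge1+\kappa'd\ \text{ on the wall}.$$

**Proof.** Let $k=\lfloor(n-2)/3\rfloor$. For $j=1,\dots,k$, introduce the two OD pairs
$$(0,j)\to(n-1,j)\qquad\text{and}\qquad(2j,0)\to(n-1,\,n-1-2j),$$
each with demand $d$. Route the first family along the rows. Route the second along staircases that alternate between one step north and one step east.

These paths exist in the wall and are forward for $\pi(x,y)=x+y$. They are therefore shortest paths in both networks. Paths of the same family are disjoint, so the demand is $2d$-light. We have $D=2kd$ and $n/3\le\ell\le2n$, and Theorem 1 gives the claim for the grid.

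Since $k<n-1-2k$, the terminals of any pair of the first family alternate with those of any pair of the second family around the boundary of the square. By planarity, all $k^2$ such combinations cross. On the wall, Theorem 4 now gives $\Gamma\ge\Omega(k^2d^2)-O(kd)$, with constants depending only on $c$. Dividing by $\bar Z\le4c^*nkd$ proves the claim. $\square$

The gap in Corollary 5 is caused by the crossings, and not by a shortage of side streets. Suppose that $1/d$ is an integer and only one of the two families is present. We can then send each group of $1/d$ neighbouring OD pairs along the route of one of its members, using connections of bounded length at both ends. All routes in use except one are full, so (2) and Lemma 1(b) give $\Gamma=O(n)$ on the wall. With both families present, $\Gamma$ has order $n^2$.

## 6. Conclusion

In this paper, we compare speed limits with routing as means of reducing emissions in networks of identical two-way roads. On a grid with light traffic, the relative advantage of speed limits is at most of order $Q^{-1/2}$, and this order is attained. It also vanishes as $Q$ grows in congested grids that satisfy Property 1 and have bounded arc flows. In a network of T-junctions, it can persist at every scale, even when the demand, the trip distances and the speed-limited optimum are the same as on the grid. The results carry over to a weighted sum of emissions and travel time with an interior optimal speed, since a weight $\lambda$ on time only replaces $\mathfrak a$ by $\mathfrak a+\lambda$ in (1).

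Our bounds are asymptotic. We have not optimised the constants, and we make no numerical claim about particular cities. For congested grids, the best exponent of $Q$ lies between $1/3$ and $1/2$, and we have not determined it. It is also open whether the dependence on $\Lambda$ in Theorem 3 can be removed.

Further research could consider networks with several road types, or with a mixture of crossroads and T-junctions. The flows of Sections 3 and 4 could also be tested as initial solutions for the heuristics of Tidswell et al. (2021). How users could be induced to follow them is a separate question that we have not addressed.
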